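\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Poisson--lattice transition]{A Poisson--lattice transition for the roots of high derivatives of random polynomials}
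\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A polynomial with $N$ independent real roots of common law $\mu_N$ is differentiated until $\ell$ roots remain, where $\ell\to\infty$ and $N-\ell\to\infty$. We study the remaining roots on the scale of their spacing, near points where $\mu_N^{\boxplus N/\ell}$ has positive density and its subordination function has bounded derivative. This excludes edges and cusps. The local statistics are governed by one explicit parameter $\tau\in[0,\infty]$. For $\tau=\infty$ the roots form a lattice. For $0<\tau<\infty$ every limit is the zero set of the heat flow of a random entire function built from a L\'evy triple. If $\tau<\infty$ and $\mu_N$ is locally flat, the limit depends only on $\tau$, and it is Poisson exactly when $\tau=0$. For smooth, suitably centered densities with two-sided power tails of index $\alpha<2$, the transition occurs at the roots of rank $(1/\ell-1/N)^{-1/2}$. For $\alpha>2$ and $\ell=o(N)$, the roots outside the semicircle make the transition when $\ell$ is of order $N^{(\alpha-2)/(\alpha-1)}$.
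\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to describe the microscopic arrangement of the roots that survive when a random polynomial is differentiated many times. Let
\begin{equation}
p_N(x)=\prod_{i=1}^N(x-X_i),
\end{equation}
where $X_1,\dots,X_N$ are independent copies of a real random variable $X$ whose law $\mu_N$ may depend on $N$. Write $\partial_{\ell|N}p=\frac{\ell!}{N!}p^{(N-\ell)}$, and let $\mathcal D_a$ multiply the roots of a monic polynomial by $a$. Our object is the degree $\ell$ polynomial
\begin{equation}
p_{\ell,N}:=\mathcal D_{N/\ell}\,\partial_{\ell|N}p_N .
\end{equation}
When $\ell$ is proportional to $N$, its global root distribution is described by the free convolution power $\mu_N^{\boxplus N/\ell}$ \cite{HK,AGP}; see \cite{ORourke,Jalowy} for recent results on complex roots. When $\ell$ is fixed, Hoskins and Steinerberger \cite{HS} found a Hermite limit. Arizmendi, Campbell and Fujie \cite{ACF} extended this to all infinitely divisible laws, in the following way.

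An array $Z_{1,N},\dots,Z_{N,N}$ with iid rows is \emph{generated by the L\'evy triple} $(c,\sigma^2,\nu)$ if its row sums converge to the corresponding infinitely divisible law. By a classical criterion, see \cite[Section 3]{BP}, this is equivalent to
\begin{equation}\label{eq:khintchine}
\frac{Nz^2}{1+z^2}\,\P(Z_{1,N}\in\dd z)\to\sigma^2\delta_0+\frac{z^2\,\nu(\dd z)}{1+z^2}\ \text{ weakly},\qquad
N\,\E\frac{Z_{1,N}}{1+Z_{1,N}^2}\to c.
\end{equation}
Let $\{\beta_j\}$ be a Poisson process of intensity $\nu$ and let $Z$ be an independent standard Gaussian. Put
\begin{equation}\label{eq:f}
\begin{gathered}
Y=c+\sigma Z+\lim_{\eps\downarrow0}\Big(\sum_{|\beta_j|>\eps}\beta_j-\int_{|z|>\eps}\frac{z\,\nu(\dd z)}{1+z^2}\Big),\\
f_0(s)=e^{-Ys}\prod_j(1-\beta_js)e^{\beta_js},\qquad f(s)=e^{-\sigma^2s^2/2}f_0(s).
\end{gathered}
\end{equation}

\begin{proposition}[Arizmendi, Campbell and Fujie {\cite[Theorem 2.6 and Lemma 4.1]{ACF}}]\label{prop:ACF}
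Suppose that the roots $Z_{i,N}$ of the monic polynomials $q_N$ are generated by $(c,\sigma^2,\nu)$. Then the power sums $\sum_iZ_{i,N}^n$, $n=1,2,3,\dots$, converge jointly in distribution to $Y$, $\sigma^2+\sum_j\beta_j^2$, $\sum_j\beta_j^3,\dots$. For fixed $\ell$, the polynomial $\mathcal D_N\partial_{\ell|N}q_N$ converges in distribution to the Appell polynomial $A_\ell(x)=f(\frac{\dd}{\dd x})x^\ell$.
\end{proposition}

Two opposite effects meet in the polynomials $A_\ell$ as $\ell$ grows. The first is that differentiation evens out spacings \cite{FR}. Lattice limits are known for the entire function with Poisson zeros \cite{PS}, for a class of even entire functions \cite{COR}, and in the bulk of a fixed limiting law, both for high derivatives \cite[Section 2.4]{GK} and for Appell polynomials \cite[Theorem 2.7]{CJ}. The second is that an isolated root survives differentiation. The extreme roots of $A_\ell$, divided by $\ell$, converge to the Poisson points $\beta_j$ \cite[Theorem 2.2]{Campbell}, much as roots and critical points pair up after a single derivative \cite{Hanin,OW}. These results do not say where the Poisson statistics end, where the lattice begins, or what lies in between. We answer these questions in two steps.
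\begin{enumerate}
\item For an arbitrary sequence $\mu_N$, and away from edges and cusps, we identify a parameter $\tau_N$, computed from $\mu_N^{\boxplus N/\ell}$, which governs the local statistics. The roots form a lattice as soon as $\tau_N\to\infty$, however slowly. When $\tau_N$ is of order one, the functions \eqref{eq:f} reappear on the microscopic scale and describe all possible limits. For locally flat $\mu_N$ this gives a universal family $\Pi_\tau$ joining the Poisson process to the lattice. See Theorem \ref{thm:main}.
\item We locate the transition for smooth densities with power tails; see Theorems \ref{thm:stable} and \ref{thm:finite}. For the associated stable Appell polynomials $A_\ell$ it takes place at the roots of rank $\sqrt\ell$; see Corollary \ref{cor:appell}.
\end{enumerate}
As in \cite{PS,GK,CJ}, we start from Cauchy's formula. The saddle point method, however, applies only when $\tau_N\to\infty$. At the transition the whole integrand has a random limit, and beyond it we replace the integral by an exact root count. The closest analogue for random matrices is the crossover from Poisson to GUE statistics in the Rosenzweig--Porter model \cite{KS}.

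\subsection{Notation and background on free convolution powers}

We write $\Rightarrow$ for convergence in distribution. Point processes carry the vague topology and entire functions the topology of locally uniform convergence. Zeros are counted with multiplicity. For complex $U$ we set $\var U=\E|U-\E U|^2$. The symbols $O_\P$ and $o_\P$ denote bounds in probability.

Let $G(z)=\int(z-a)^{-1}\mu(\dd a)$ be the Cauchy transform of a probability measure $\mu$. For $T>1$ put
\begin{equation}\label{eq:H}
H(z)=Tz-\frac{T-1}{G(z)}.
\end{equation}
The Cauchy transform of $\mu^{\boxplus T}$ is $G\circ\omega$, where the \emph{subordination function} $\omega$ is a right inverse of $H$ on the upper half-plane $\C^+$ \cite{BB}. For real $x$ there is at most one $\omega\in\C^+$ with $H(\omega)=x$. If it exists, then $\mu^{\boxplus T}$ has density $-\im G(\omega)/\pi>0$ at $x$, and the subordination function has derivative $1/H'(\omega)$ there. The proofs use nothing from free probability beyond the equation $H(\omega)=x$.

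We also need the heat flow
\[
P_tu(s)=\exp\Big(-\frac t2\frac{\dd^2}{\dd s^2}\Big)u(s)=\frac1{\sqrt{2\pi}}\int_\R u(s+i\sqrt t\,a)\,e^{-a^2/2}\,\dd a,\qquad t\in\R.
\]
These operators form a group on the entire functions with $\log|u(s)|\le o(|s|^2)$. For $t\geq0$ they preserve the class of Laguerre--P\'olya functions without Gaussian factor \cite{deBruijn}, which contains $f_0$. Multiplying $u$ by $e^{as}$ with $a\in\R$ only translates the zeros of $P_tu$ along the real axis.

\section{Main results}

Throughout, $\ell=\ell_N$ satisfies
\begin{equation}\label{eq:regime}
\ell\to\infty\qquad\text{and}\qquad N-\ell\to\infty .
\end{equation}

\subsection{Local statistics for general arrays}

We first introduce the limits. For a Poisson process $\Pi_0$ of unit intensity on $\R$, let
\[
\zeta(s)=\lim_{R\to\infty}\prod_{a\in\Pi_0,\ |a|\le R}\Big(1-\frac sa\Big).
\]
This is the function of \cite{PS}. It is also \eqref{eq:f} for the Cauchy triple $(0,0,z^{-2}\dd z)$. For $0<\tau<\infty$ let $\Pi_\tau$ be the zero set of $P_\tau\zeta$. Let $\Pi_\infty$ be the translate of $\Z$ by a uniform point of $[0,1]$.

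\begin{proposition}\label{prop:Pi}
The $\Pi_\tau$, $\tau\in[0,\infty]$, are stationary point processes on $\R$. Their laws are mutually singular and depend continuously on $\tau$.
\end{proposition}

Let $G_N$ and $H_N$ be the functions in \eqref{eq:H} for $\mu=\mu_N$ and $T=N/\ell$.

\begin{definition}\label{def:regular}
A real sequence $x_N$ is \emph{regular} if there are $\omega_N=E_N+i\eta_N\in\C^+$ with $H_N(\omega_N)=x_N$ and $\liminf|H_N'(\omega_N)|>0$. It is in addition \emph{flat} if there are $\delta_N>0$ such that $\mu_N$ has a density $\rho_N$ on $[E_N-L\delta_N,E_N+L\delta_N]$ for each $L$ and all large $N$, and
\begin{equation}\label{eq:flat}
N\delta_N\,\rho_N(E_N+\delta_Ns)\to1\ \text{ locally uniformly in }s,\qquad \frac{G_N(E_N+i\delta_N)}{G_N(\omega_N)}\to1 .
\end{equation}
\end{definition}

Flatness asks that the density and the Cauchy transform be nearly constant over a bounded number of spacings of the original roots. It will be used only when $\tau<\infty$.

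Let $d_N=-\im G_N(\omega_N)/\pi$ be the density of $\mu_N^{\boxplus N/\ell}$ at $x_N$. We define the local root process and the governing parameter by
\begin{align}
\xi_N&=\big\{\ell d_N(\lambda-x_N):\ p_{\ell,N}(\lambda)=0\big\},\\
\tau_N&=\frac{\ell(N-\ell)}{\pi^2N}\,|H_N'(\omega_N)|\,\sin^2\big(\arg G_N(\omega_N)\big).
\end{align}

\begin{theorem}\label{thm:main}
Let $\mu_N$ be probability measures on $\R$ and assume \eqref{eq:regime}. Let $x_N$ be regular, with $\tau_N\to\tau\in[0,\infty]$.
\begin{enumerate}
\item If $\tau=\infty$, then $\xi_N$ is tight and every subsequential limit is a random translate of $\Z$. Moreover $\xi_N\Rightarrow\Pi_\infty$ provided that
\begin{equation}\label{eq:nonarith}
N\var\Big[\Big(\frac{X-\overline{\omega}_N}{X-\omega_N}\Big)^n\Big]\to\infty\qquad\text{for every }n\ge1 .
\end{equation}
\item If $0<\tau<\infty$, then $\xi_N$ is tight. Every subsequential limit is a deterministic translate of the zero set of $P_tf_0$, for some $t>0$ and some L\'evy triple with $\nu\ne0$. If $x_N$ is flat, then $\xi_N\Rightarrow\Pi_\tau$.
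\item If $\tau=0$ and $x_N$ is flat, then $\xi_N$ and the rescaled original roots $\{(X_i-E_N)/\delta_N\}$ converge jointly to one and the same Poisson process $\Pi_0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
In the flat case with $\tau<\infty$, the proof shows that $2\pi\tau$ is the limiting expected number of original roots in $J_N=[E_N-\eta_N,E_N+\eta_N]$. Condition \eqref{eq:nonarith} concerns only the position of the lattice. After the substitution $X=E_N+\eta_Na$, one sees that it holds whenever $\mu_N$ has a density with $N\eta_N\inf_{J_N}\rho_N\to\infty$. Regularity fails at edges, where the zeros of the Airy function appear \cite{GK}. We make no claim about non-regular sequences.
\end{remark}

\subsection{Roots with power tails}

We now fix $\mu_N=\mu$.

\begin{definition}\label{def:power}
We say that $\mu$ has \emph{smooth power tails of index} $\alpha$ if it has a positive $C^2$ density $\rho$ such that, as $a\to\infty$,
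\[
\rho(\pm a)\sim c_\pm a^{-\alpha-1}\ \text{ with }c_\pm>0,\qquad \rho''(\pm a)=O(a^{-\alpha-3}).
\]
We require $\mu$ to be symmetric if $\alpha=1$, to have mean $0$ if $\alpha>1$, and to have variance $1$ if $\alpha>2$.
\end{definition}

For $\alpha<2$ every sequence turns out to be regular, and one formula covers both the bulk and the tail. Negative locations are handled by reflection.

\begin{theorem}\label{thm:stable}
Let $\mu$ have smooth power tails of index $\alpha\in(0,2)$, and assume \eqref{eq:regime}. Let $x_N\ge0$ be such that $j_N:=N\mu([x_N,\infty))\to\infty$ and
\begin{equation}\label{eq:taustable}
\alpha^2j_N^2\Big(\frac1\ell-\frac1N\Big)\to\tau\in[0,\infty].
\end{equation}
Then $\xi_N\Rightarrow\Pi_\tau$. If $j_N=o(\ell)$, which is automatic for $\tau<\infty$, then $\ell d_N\sim N\rho(x_N)$ and $p_{\ell,N}$ has $(1+o_\P(1))j_N$ roots larger than $x_N$.
\end{theorem}

For such $\mu$ the array $N^{-1/\alpha}X_i$ is generated by a stable triple, with $\nu(\dd a)=c_\pm|a|^{-\alpha-1}\dd a$ on $\pm a>0$. The resulting Appell polynomials $A_\ell$ are among those of \cite[Example 2.7(2)]{ACF}, and we obtain a local description of their roots.

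\begin{corollary}\label{cor:appell}
For these polynomials, let $a_\ell>0$ and $j_\ell=\nu([a_\ell,\infty))$. Suppose that $j_\ell\to\infty$, $j_\ell=o(\ell)$ and $\alpha^2j_\ell^2/\ell\to\tau\in[0,\infty]$. Then, as $\ell\to\infty$,
\[
\big\{c_+a_\ell^{-\alpha-1}(\lambda/\ell-a_\ell):\ A_\ell(\lambda)=0\big\}\Rightarrow\Pi_\tau .
\]
\end{corollary}

For $\alpha>2$ and $\ell=o(N)$, the measure $\mu^{\boxplus N/\ell}$ is close to a semicircle law of radius $2\sqrt{N/\ell}$. The transition is then visible among the roots outside the semicircle.

\begin{theorem}\label{thm:finite}
Let $\mu$ have smooth power tails of index $\alpha>2$. Let $\ell\to\infty$ with $\ell=o(N)$, and let $x_N=u\sqrt{N/\ell}$ with $u$ fixed.
\begin{enumerate}
\item If $|u|<2$, then $\xi_N\Rightarrow\Pi_\infty$.
\item Let $u=b+1/b$ with $b>1$, and suppose that $\ell/N^{1-2/\alpha}\to\infty$. Then $\xi_N\Rightarrow\Pi_\tau$ whenever
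\[
\frac{c_+^2\,b^{-2\alpha}}{1-b^{-2}}\cdot\frac{\ell^{\alpha-1}}{N^{\alpha-2}}\to\tau\in[0,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
We record two explicit cases.
\begin{enumerate}
\item For standard Cauchy roots, $H(z)=z-i(T-1)$. Hence
\[
\tau_N=\frac{\ell(N-\ell)}{\pi^2N}\cdot\frac1{1+(\ell x_N/N)^2}.
\]
\item Heavy tails are not needed for the transition. Take standard Gaussian roots, $N=2\ell$, and $x_N=(\log N+\log\log N+a)^{1/2}$ with $a\in\R$. Then $\xi_N\Rightarrow\Pi_\tau$ with $\tau=e^{2-a}/(2\pi)$. This is verified in Section \ref{sec:tails}.
\end{enumerate}
\end{example}

\section{Proof of Theorem \ref{thm:main}}

We drop the index $N$ and pass to subsequences freely. Put
\[
k=N-\ell,\qquad y=x/T,\qquad \omega=E+i\eta=y+re^{i\phi},\qquad\gamma=G(\omega),\qquad R_z=\frac1{z-X}.
\]
The equation $H(\omega)=x$ reads $N\gamma=k/(\omega-y)$, so $\arg\gamma=-\phi$. Set
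\[
g=\frac{k\ell}N\sin^2\phi,\qquad B=\frac g{\eta^2}=\frac{k\ell}{Nr^2}.
\]

\begin{lemma}\label{lem:identities}
We have
\begin{gather}
B=\frac{N\ell}k|\gamma|^2=N\,\E|R_\omega-\gamma|^2,\qquad \ell d=\frac{B\eta}\pi,\label{eq:B}\\
H'(z)=1-\frac k\ell\cdot\frac{\E(R_z-G(z))^2}{G(z)^2}.\label{eq:Hprime}
\end{gather}
Consequently $|H'(\omega)-1|\le1$, that is, $\re H'(\omega)\ge|H'(\omega)|^2/2$.
\end{lemma}

\begin{proof}
The imaginary part of $N\gamma=k/(\omega-y)$ gives $N\E|R_\omega|^2=k/r^2$ and $\pi Nd=k\eta/r^2$. Its modulus gives $N|\gamma|^2=k^2/(Nr^2)$. This proves \eqref{eq:B}. Formula \eqref{eq:Hprime} follows from $G'=-\E R_z^2$ and $T-1=k/\ell$. The last claim combines the two.
\end{proof}

Thus $g\asymp\tau_N$ along a regular sequence. Since $k\ell/N\to\infty$, we have $\sin\phi\to0$ whenever $\tau<\infty$. If $X'$ is an independent copy of $X$, then
\begin{equation}\label{eq:pairs}
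\E(R_z-G(z))^2=\frac12\,\E\frac{(X-X')^2}{(z-X)^2(z-X')^2},
\end{equation}
and the same identity holds with absolute values inside both expectations.

Parts (1) and (2) start from a common integral. Let $\Delta=r^2/(k\eta)=1/(\pi Nd)$, so that $\pi\xi_N$ is the zero set of $u\mapsto p_N^{(k)}(y+\Delta u)$. Put
\[
v(w)=w^{-k}p_N(y+w),\qquad J_u(w)=(1-\Delta u/w)^{-k-1}.
\]
For any radius $r'>|\Delta u|$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\frac{p_N^{(k)}(y+\Delta u)}{k!}=\frac1{2\pi}\int_{-\pi}^\pi v(r'e^{i\theta})\,J_u(r'e^{i\theta})\,\dd\theta .
\end{equation}
If $\tau>0$, then $(r/\Delta)^2=k^2\sin^2\phi\ge kg\to\infty$. Therefore, uniformly for bounded $u\in\C$ and $|w|=|w'|=r'\sim r$,
\begin{equation}\label{eq:kernel}
\log\frac{J_u(w)}{J_u(w')}=-(1+o(1))\,u\,\frac{r^2}{ww'}\cdot\frac{w-w'}\eta .
\end{equation}
Finally, $|r'e^{i\theta}-a|^2$ is affine in $\cos\theta$ for real $a$. Hence
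\begin{equation}\label{eq:concave}
\log|v(r'e^{i\theta})|\ \text{ is a concave function of }\cos\theta .
\end{equation}
This turns local information on $v$ into a bound on the whole circle. It is the reason why no global assumption on $\mu_N$ is needed.

The logarithmic derivative of $v$ at $z-y$ is $W(z)=\sum_i(z-X_i)^{-1}-k/(z-y)$. Its mean is
\begin{equation}\label{eq:meanW}
\E W(z)=\frac{\ell\,G(z)(H(z)-x)}{z-y},\qquad\text{so}\qquad \E W(\omega)=0,\quad \eta^2\,\E W'(\omega)=ge^{-2i\phi}H'(\omega).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Here $g\to\infty$. We first locate a critical point of $v$. On the disc $|z-\omega|\le3\eta/4$ we have $|z-a|\asymp|\omega-a|$ for all real $a$. We also have $|G(z)|\asymp|\gamma|$ there, because $\log G$ has bounded imaginary part on $\C^+$. By \eqref{eq:B} and \eqref{eq:pairs}, $N\var R_z=O(B)$ on this disc. Then \eqref{eq:Hprime} gives $H'=O(1)$, and \eqref{eq:meanW} gives $\eta\,\E W=O(g)$. The variance bound and Cauchy's formula show that $\eta(W-\E W)=O_\P(\sqrt g)$ uniformly on $|z-\omega|\le\eta/2$.

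Let $S=\eta W(\omega)/\sqrt g$, so that $\E|S|^2=1$. For $|s|\le1/4$ we obtain
\begin{equation}\label{eq:Wexp}
\eta W(\omega+\eta s)=\sqrt g\,S+ge^{-2i\phi}H'(\omega)s+O_\P(\sqrt g\,|s|+g|s|^2).
\end{equation}
We work on an event of probability close to one on which $S$ and the implied constants are bounded. By Rouch\'e's theorem, $W$ vanishes at a point $\omega+\eta s_*$ with
\[
s_*=-\frac{e^{2i\phi}S}{\sqrt g\,H'(\omega)}+O(1/g).
\]
Write this point as $y+w_*$, with $w_*=r_*e^{i\phi_*}$. Then $r_*\sim r$, $\im w_*\sim\eta$ and $\phi_*-\phi\to0$.

Take $r'=r_*$ in \eqref{eq:cauchy}, and put $\theta=\phi_*+t\sin\phi_*$ on the upper half circle. Taylor's formula gives, for small $|t|$,
\begin{equation}\label{eq:laplace}
\log\frac{v(r_*e^{i\theta})}{v(w_*)}=-\frac g2\big(H'(\omega)+o(1)\big)t^2+O(g|t|^3).
\end{equation}
By Lemma \ref{lem:identities} and regularity, the real part is at most $-cgt^2$ for $|t|\le t_0$, with constants $c,t_0>0$. For all $\theta\in[0,\pi]$,
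\[
|\cos\theta-\cos\phi_*|=2\sin\frac{\theta+\phi_*}2\,\sin\frac{|\theta-\phi_*|}2\ge\frac{|t|}\pi\sin^2\phi_* ,
\]
and the left side is $O(\sin^2\phi_*)$ at $t=\pm t_0$. By \eqref{eq:concave}, the real part of the left side of \eqref{eq:laplace} is therefore at most $-c'g|t|$ on the rest of the half circle. By \eqref{eq:kernel}, $J_u(r_*e^{i\theta})/J_u(w_*)=e^{O(|t|)}$.

Dominated convergence in the variable $\sqrt g\,t$ now shows that the upper half circle contributes
\[
(1+o(1))\,\frac{\sin\phi_*}{\sqrt{2\pi gH'(\omega)}}\,v(w_*)\,J_u(w_*)
\]
to \eqref{eq:cauchy}. The lower half circle contributes the conjugate coefficient times $J_u(\overline w_*)$, and $J_u(w_*)/J_u(\overline w_*)\to e^{-2iu}$ by \eqref{eq:kernel}. Up to a zero-free factor, $p_N^{(k)}(y+\Delta u)$ thus equals
\[
\cos(u-\Theta)+o(1),\qquad\Theta=\arg v(w_*)-\tfrac12\arg H'(\omega),
\]
locally uniformly in $u\in\C$. Hurwitz's theorem proves the first assertion.

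It remains to show that $\Theta$ becomes uniform modulo $\pi$ under \eqref{eq:nonarith}. Integrating \eqref{eq:Wexp} from $0$ to $s_*$ gives
\[
\Theta=\sum_i\arg(\omega-X_i)-\im\frac{e^{2i\phi}S^2}{2H'(\omega)}+C_N+o_\P(1),
\]
with $C_N$ deterministic. Let $U_i=e^{-2i\arg(\omega-X_i)}=(X_i-\overline\omega)/(X_i-\omega)$. It suffices to prove that $\prod_iU_i$ is asymptotically uniform on the circle and independent of $S$.

Fix $n\ge1$ and a real-linear map $\mathcal L:\C\to\R$. Then
\[
\E\Big[e^{i\mathcal L(S)}\prod_iU_i^n\Big]=(\E V)^N,\qquad V=U_1^n\exp\Big(i\mathcal L\Big(\frac\eta{\sqrt g}\Big(\frac1{\omega-X_1}-\gamma\Big)\Big)\Big).
\]
By \eqref{eq:B}, $\E|V-U_1^n|^2=O(1/N)$, so \eqref{eq:nonarith} gives $N\var V\to\infty$. Since $|V|=1$, we conclude that $|\E V|^N=(1-\var V)^{N/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
We may assume that $g\to g_0\in(0,\infty)$. Let $b=E-y$, $\eps=\eta/b=\tan\phi$ and $\eps'=k\eps/N$. Then $\eps,\eps'\to0$ and $|b|\sim r$. The M\"obius map $M(s)=(s-\eps')/(1+\eps's)$ fixes $i$ and tends to the identity. Put $a_i=M((X_i-E)/\eta)$. For some real constant $C\neq0$,
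\begin{equation}\label{eq:factor}
v(b+\eta s)=C\,\Gamma(s)\prod_i(M(s)-a_i),\qquad\Gamma(s)=\frac{(1+\eps's)^N}{(1+\eps s)^k},
\end{equation}
where factors with $a_i=\infty$ are omitted. Since
\[
\frac{\Gamma'(s)}{\Gamma(s)}=\frac{k\ell}N\cdot\frac{\eps^2s}{(1+\eps s)(1+\eps's)},
\]
we have $\Gamma(s)\to e^{g_0s^2/2}$ locally uniformly.

We next extract a L\'evy triple. By \eqref{eq:meanW}, the expected logarithmic derivative of \eqref{eq:factor} vanishes at $s=i$. Hence $N\E(i-a_1)^{-1}\to-ig_0$, that is,
\begin{equation}\label{eq:twomoments}
N\,\E\frac1{1+a_1^2}\to g_0,\qquad N\,\E\frac{a_1}{1+a_1^2}\to0 .
\end{equation}
Along a subsequence, weakly on the compact space $\R\cup\{\infty\}$,
\begin{equation}\label{eq:Lambda}
\frac{N\,\P(a_1\in\dd a)}{1+a^2}\to\frac{\Lambda(\dd a)}{1+a^2}+\sigma^2\delta_\infty,\qquad\kappa:=\int_\R\frac{\Lambda(\dd a)}{1+a^2}=g_0-\sigma^2 .
\end{equation}
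Differentiating once more at $s=i$ and using \eqref{eq:meanW}, we find
\begin{equation}\label{eq:gH}
gH'(\omega)\to\kappa-\int_\R\frac{\Lambda(\dd a)}{(a-i)^2}.
\end{equation}
Regularity therefore forces $\Lambda\ne0$ and $\kappa>0$.

Fix a real $a_0$ which is not an atom of $\Lambda$, and let $Z_i=1/(a_i-a_0)$. We set $Z_i=0$ if $a_i=a_0$; with probability tending to one this happens for no $i$. The first condition in \eqref{eq:khintchine} follows from \eqref{eq:Lambda}, with $\nu$ the image of $\Lambda$ under $a\mapsto1/(a-a_0)$. The second follows from \eqref{eq:twomoments} and \eqref{eq:Lambda}, because
\[
(1+a^2)\Big[\frac{a-a_0}{1+(a-a_0)^2}-\frac a{1+a^2}\Big]
\]
is continuous on $\R\cup\{\infty\}$. So the $Z_i$ are generated by a triple $(c,\sigma^2,\nu)$ with $\nu\ne0$, and $c=0$ if $a_0=0$.

By Proposition \ref{prop:ACF}, the Taylor coefficients of $\prod_i(1-sZ_i)$ converge jointly to those of $f$. The inequality $|(1-w)e^w|\le e^{|w|^2/2}$ bounds this product by $\exp(|s||\sum Z_i|+|s|^2\sum Z_i^2/2)$. Hence the product converges to $f$ in distribution as an entire function. By Skorokhod's theorem we may assume that, almost surely, a constant multiple $\Phi_N(s)$ of $v(b+\eta s)$ converges locally uniformly to
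\[
\Phi(s)=e^{\kappa s^2/2+\sigma^2a_0s}f_0(s-a_0).
\]

In \eqref{eq:cauchy} use the circle $w=be^{i\eps t}$, $|t|\le\pi/|\eps|$, and write $w=b+\eta s$. Then $|s|\asymp|t|$, and $s\to it$ for fixed $t$. By \eqref{eq:concave}, $\log|\Phi_N|$ is a concave function of $|s|^2$ on this circle. As $\kappa>0$, there is $t_1>1$ with $|\Phi(it_1)|<|\Phi(i)|$. Convergence at these two points and concavity give $|\Phi_N|\le Ce^{-ct^2}$ on the whole circle for all large $N$, with random constants $C,c>0$. By \eqref{eq:kernel}, $J_u(w)/J_u(b)$ is $e^{O(|t|)}$ and tends to $e^{-iut}$.

Dominated convergence shows that, up to a zero-free factor, $p_N^{(k)}(y+\Delta u)$ converges locally uniformly to $\int_\R e^{-iut}\Phi(it)\,\dd t$. After completing the square and shifting the contour, this integral equals a zero-free function of $u$ times
\[
(P_{1/\kappa}f_0)\Big(\frac{u-g_0a_0}\kappa\Big).
\]
This function is not identically zero, so Hurwitz's theorem applies. A dilation of $f_0$ is again of the form \eqref{eq:f}, which proves the first assertion.

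Suppose now that $x_N$ is flat. The mean measure of the points $(X_i-E)/\eta$ converges vaguely to the nonzero Radon measure $\Lambda$. By \eqref{eq:flat}, $\eta/\delta$ can therefore tend neither to $0$ nor to $\infty$ along a subsequence. We may assume that $\eta/\delta\to m\in(0,\infty)$. Then $\Lambda=m\,\dd a$ and $\kappa=\pi m$. The integral in \eqref{eq:gH} vanishes, so $\kappa=\pi^2\tau$.

Take $a_0=0$. Then $c=0$ and $\nu$ is symmetric, so $f_0(s)=e^{-\sigma Zs}\zeta(ms)$ with $Z$ independent of $\zeta$. In the variable $ms=u/\pi$ the heat flow runs for time $m^2/\kappa=\tau$. The factor $e^{-\sigma Zs}$ translates the zeros by an amount independent of $\zeta$. Since $\Pi_\tau$ is stationary, as checked at the start of the proof of Proposition \ref{prop:Pi}, the limit is $\Pi_\tau$.
\end{proof}

For part (3) we use a deterministic lemma. It is a polynomial analogue of the exact separation of eigenvalues \cite{BS}. For $z$ to the right of all the roots it is a largest-root bound of the kind proved in \cite{MSS}.

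\begin{lemma}\label{lem:separation}
Let $p$ be a real-rooted polynomial of degree $N>k\ge1$, and let $h(w)=w-kp(w)/p'(w)$. Suppose that $z\in\R$ satisfies $p(z)p'(z)>0$ and $h'(z)>0$. Then $p^{(k)}(h(z))\ne0$, and $p^{(k)}$ has as many roots in $(h(z),\infty)$ as $p$ has in $(z,\infty)$. If instead $p(z)p'(z)<0$ and $h'(z)>0$, the same holds for left half-lines.
\end{lemma}

\begin{proof}
After an affine change of variable, $z=0$ and $p(w)=\prod_i(1+b_iw)$ with $\sum b_i=1$. Then $h(0)=-k$, and $h'(0)>0$ means that $\sum b_i^2<1/k$.

We claim that $q(w)=(w+k)p'(w)-kp(w)=p'(w)(h(w)+k)$ is real-rooted. Since $p/p'$ maps $\C^+$ to itself,
\[
\frac N{N-k}\,h(w)=w+C+\sum_m\frac{s_m}{w-e_m},\qquad s_m>0,\quad C,e_m\in\R .
\]
We have $\sum s_m/e_m^2<1$ because $h'(0)>0$. If $h(w)=h(0)$ for a non-real $w$, then
\[
\sum_m\frac{s_m}{|w-e_m|^2}=1\qquad\text{and}\qquad\sum_m\frac{s_m}{e_m(e_m-w)}=1 .
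\]
This contradicts the Cauchy--Schwarz inequality, and the claim follows.

Write $p=\sum_nc_n(w+k)^n$, so that $q=\sum_n(n-k)c_n(w+k)^n$. Fewer than $k$ of the $b_i$ equal $1/k$, so $c_n\ne0$ for some $n<k$. Also $c_N\ne0$. Recall de Gua's rule: if a coefficient of a real-rooted polynomial vanishes and there are nonzero coefficients on both sides of it, then its two neighbors have strictly opposite signs. Applied to $q$, the rule gives $c_{k-1}c_{k+1}>0$. Applied to $p$, it then gives $c_k\ne0$. Thus $p^{(k)}(-k)\ne0$.

The vectors $(b_i)$ with prescribed signs, $\sum b_i=1$ and $\sum b_i^2<1/k$ form a convex set. By the above, the number of roots of $p^{(k)}$ in $(-k,\infty)$ is constant on this set. Let $n$ be the number of positive $b_i$, so that $p$ has $N-n$ positive roots. The Cauchy--Schwarz inequality gives $n>k$. We may therefore take the positive $b_i$ equal to each other and let the negative ones tend to $0$. Then $p\to(1+w/n)^n$, so $n-k$ roots of $p^{(k)}$ tend to $-n<-k$. The other $N-n$ roots leave every compact set. They lie in the convex hull of the roots of $p$, so they tend to $+\infty$.
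\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Here $g\to0$. Since $\eta|\gamma|\le\sin\phi\to0$, \eqref{eq:B} gives $N\mu([E-\eta,E+\eta])=O(g)$. By flatness, $Q:=\delta/\eta\to\infty$. Let $L\to\infty$ so slowly that $L=o(\ell)$, $L=o(\sqrt Q)$, and $N\delta\rho\to1$ uniformly on $I=[E-L\delta,E+L\delta]$. Then
\begin{equation}\label{eq:inside}
N\E[|R_\omega|^2;X\in I]\sim\frac\pi{\delta\eta},\qquad N\E[R_\omega^2;X\in I]=o\Big(\frac1{\delta\eta}\Big),\qquad N\mu(I)|\gamma|^2=o(B).
\end{equation}
By \eqref{eq:B} it follows that $Q/\delta^2=O(B)$, and hence
\begin{equation}\label{eq:scales}
\frac{L+\log Q}\delta=o(\sqrt B).\qquad\text{Also}\qquad\frac{\sqrt B}{N|\gamma|}=\sqrt{\frac\ell{Nk}}\to0 .
\end{equation}
We will twice use the following consequence of \eqref{eq:H}, \eqref{eq:B} and \eqref{eq:scales}:
\begin{itemize}
\item[($*$)] Suppose that two Cauchy transforms differ by $O(\sqrt B/N)$ at a point where one of them is $\sim\gamma$. Then both are $\sim\gamma$ there, and the corresponding functions \eqref{eq:H} differ by $O(B^{-1/2})=o(\delta)$.
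\end{itemize}

Let $\mu^\circ$ be $\mu$ conditioned on the complement of $I$, with associated functions $G^\circ$ and $H^\circ$. At $z=\omega$ and at $z=E+i\delta$ we have
\begin{equation}\label{eq:GGo}
N(G-G^\circ)(z)=N\E[R_z;X\in I]-N\mu(I)G^\circ(z)=O\Big(\frac{\log Q}\delta\Big)=o(\sqrt B).
\end{equation}
By ($*$) and \eqref{eq:flat}, $H^\circ(\omega)=x+o(\delta)$ and $G^\circ(E+i\delta)\sim\gamma$. As $\im\gamma=o(|\gamma|)$, the imaginary part of the last relation gives $\delta\int(E-a)^{-2}\mu^\circ(\dd a)=o(|\gamma|)$. Hence $G^\circ\sim\gamma$ uniformly on the disc $D=\{|z-E|\le C\delta\}$, for any fixed $C$.

Let $V$ be $N$ times the variance of $R_E$ under $\mu^\circ$. By \eqref{eq:pairs}, the $\mu^\circ$-expectations of $N|R_z-G^\circ(z)|^2$ and of $N(R_z-G^\circ(z))^2$ are both $(1+o(1))V$ on $D$. Split the expectations in \eqref{eq:B} and \eqref{eq:Hprime} according to whether $X\in I$. Using \eqref{eq:inside} and \eqref{eq:GGo} we get
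\[
B=\frac\pi{\delta\eta}+V+o(B),\qquad H'(\omega)=1-\frac VB+o(1).
\]
Thus $\chi:=\pi/(B\delta\eta)=1/(\ell d\delta)$ equals $H'(\omega)+o(1)$, and is bounded below by regularity. Formula \eqref{eq:Hprime} for $\mu^\circ$ gives $(H^\circ)'=1-V/B+o(1)=\chi+o(1)$ on $D$. Consequently
\[
H^\circ(E+\delta s)=x+\chi\delta s+o(\delta)\qquad\text{locally uniformly in }s\in\C .
\]

Now let $\widehat G=p_N'/(Np_N)$. The corresponding function \eqref{eq:H} is $\widehat H=Th$, with $h$ as in Lemma \ref{lem:separation}. Replace each of the $O_\P(L)$ roots in $I$ by an independent sample from $\mu^\circ$. This produces $N$ iid samples from $\mu^\circ$. Since $V=O(B)$, Cauchy's formula shows that their empirical Cauchy transform is $G^\circ+O_\P(\sqrt B/N)$, uniformly on $D$.

Fix $s\in\R$ and $\eps>0$, and put $z_s=E+\delta s$. With probability tending to $e^{-4\eps}$, no $X_i$ lies within $2\eps\delta$ of $z_s$. On this event, undoing the replacement changes the empirical transform by $O_\P(L/(N\delta))$ on the disc $|z-z_s|\le\eps\delta$. By \eqref{eq:scales} and ($*$), on that disc $\widehat G\sim\gamma$ and $\widehat H=H^\circ+o_\P(\delta)$. Cauchy's estimate then controls $\widehat H'(z_s)$. Since $\eps$ is arbitrary,
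\[
\widehat G(z_s)=(1+o_\P(1))\gamma,\qquad\widehat H'(z_s)=\chi+o_\P(1),\qquad\ell d\,(\widehat H(z_s)-x)=s+o_\P(1).
\]

Given $s<s'$, Lemma \ref{lem:separation} therefore applies with probability tending to one at both $z_s$ and $z_{s'}$, and $p_Np_N'$ has the same sign at the two points. So the number of points $(X_i-E)/\delta$ in $(s,s')$ equals the number of points of $\xi_N$ in an interval $(s+o_\P(1),s'+o_\P(1))$. By \eqref{eq:flat}, the points $(X_i-E)/\delta$ converge to $\Pi_0$. Applying the equality of counts to the intervals of an arbitrarily fine finite grid finishes the proof.
\end{proof}

\section{Proofs of the remaining results}\label{sec:tails}

Let $\mu$ be as in Definition \ref{def:power}, with $\alpha\neq2$. Put $K(z)=z-1/G(z)$, so that $H(z)=z+(T-1)K(z)$.

\begin{lemma}\label{lem:K}
The function $K$ is $C^1$ on $\C^+\cup\R$ and satisfies $\im K<0$ there. As $|z|\to\infty$ in this set,
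\[
K(z)=(C+o(1))z^{1-a},\qquad K'(z)=((1-a)C+o(1))z^{-a},\qquad a=\min(\alpha,2).
\]
If $\alpha>2$, then $C=1$. If $\alpha<2$, then $\im(Cz^{1-\alpha})<0$ for all nonzero $z\in\C^+\cup\R$.
\end{lemma}

\begin{proof}
By Privalov's theorem $G$ is $C^1$ up to $\R$, where $\im G=-\pi\rho<0$. Together with the inequality $\im(1/G(z))>\im z$ on $\C^+$, this gives the first claim.

We have $K=z\psi/(1+\psi)$, where $\psi(z)=zG(z)-1$. With $\rho_R(t)=R^{\alpha+1}\rho(Rt)$,
\[
R^\alpha\psi(Rz)=\int\frac t{z-t}\,\rho_R(t)\,\dd t .
\]
The kernel may be replaced by $t^2/(z(z-t))$ if $\alpha>1$, and by $t^2/(z^2-t^2)$ if $\alpha=1$. The functions $\rho_R$ are $O(|t|^{-\alpha-1})$. On compact subsets of $\R\setminus\{0\}$ they are bounded in $C^2$, and so converge in $C^{1,1/2}$ as $R\to\infty$.

For $\alpha<2$, dominated convergence and Privalov's theorem show that $R^\alpha\psi(Rz)$ converges in $C^1$ on closed half-annuli. The limit is holomorphic and homogeneous, hence of the form $Cz^{-\alpha}$. The harmonic function $\im(Cz^{1-\alpha})$ is nonpositive and equals $-\pi c_\pm$ at $z=\pm1$, so it is negative.

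For $\alpha>2$ we write $z^2\psi(z)=\int\frac z{z-t}\,t^2\rho(t)\,\dd t$. By the same estimates, the part of the integral where $|t|$ is at least of order $|z|$ is $O(|z|^{2-\alpha})$, with derivative $O(|z|^{1-\alpha})$. The remaining part tends to $1$, with derivative $o(1/|z|)$.
\end{proof}

For every real $x$, the map $z\mapsto x-(T-1)K(z)$ sends a large closed half-disc into itself and takes values in $\C^+$. By Brouwer's theorem it has a fixed point, so $\omega\in\C^+$ exists. From $H(\omega)=x$ we obtain
\begin{equation}\label{eq:omegaK}
\eta=(T-1)|\im K(\omega)|,\qquad\sin\phi=\frac{T\eta\,|G(\omega)|}{T-1},\qquad|H'(\omega)-1|=\frac{\eta|K'(\omega)|}{|\im K(\omega)|}.
\end{equation}

The following computation is common to all the examples. Suppose that $E\to\infty$, $\eta=o(E)$, and $H'\to\chi>0$ uniformly on the segment $[E,\omega]$. Then $0=\im H(\omega)=\im H(E)+(\chi+o(1))\eta$, while $\im K(E)=-\pi\rho(E)/|G(E)|^2\sim-\pi E^2\rho(E)$. Hence $\eta\sim\pi(T-1)E^2\rho(E)/\chi$. Together with \eqref{eq:omegaK} this gives
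\begin{equation}\label{eq:tail}
\ell d\sim\frac{N\rho(E)}\chi,\qquad\tau_N\sim\frac{N\eta\rho(E)}\pi\sim\frac{(NE\rho(E))^2}\chi\Big(\frac1\ell-\frac1N\Big).
\end{equation}
If in addition $NE\rho(E)\to\infty$, then $\delta=1/(N\rho(E))$ is $o(E)$. The sequence is then flat, by Definition \ref{def:power} and $G(z)\sim1/z$.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
The function $\im z\,|K'(z)|/|\im K(z)|$ is continuous and vanishes on $\R$. On $\C^+$ it is smaller than $1$ by the Schwarz--Pick lemma, since $-K$ is not an automorphism of $\C^+$. The same holds with $Cz^{1-\alpha}$ in place of $K$. By Lemma \ref{lem:K} and compactness, the supremum of this function is smaller than $1$. In view of \eqref{eq:omegaK}, every sequence $x_N$ is regular.

Let $\beta=T(1+|\omega|)^{-\alpha}$. Lemma \ref{lem:K} gives $|K(\omega)|\asymp|\im K(\omega)|\asymp(1+|\omega|)^{1-\alpha}$, so \eqref{eq:omegaK} yields
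\[
\sin\phi\asymp\beta,\qquad|x-\omega|=O(\beta(1+|\omega|)),\qquad\tau_N\asymp\frac{k\ell}N\beta^2\asymp N\eta(1+|\omega|)^{-\alpha-1}.
\]
By the last relation and Remark \ref{rem:main}, \eqref{eq:nonarith} holds whenever $\tau_N\to\infty$. The first two relations give $1+x=O(1+|\omega|)$, and hence $\beta=O(j_N/\ell)$.

Along a subsequence, either $\beta$ is bounded below or $\beta\to0$. In the first case, $\tau_N$ and the left side of \eqref{eq:taustable} both tend to infinity. In the second case $\omega\sim x\to\infty$, and \eqref{eq:tail} holds with $\chi=1$. Then $NE\rho(E)\sim\alpha j_N\to\infty$, so the sequence is flat and $\tau_N\to\tau$. In both cases Theorem \ref{thm:main} gives $\xi_N\Rightarrow\Pi_\tau$.

Suppose that $j_N=o(\ell)$. This puts us in the second case, and \eqref{eq:tail} gives $\ell d\sim N\rho(x)$. To count the roots, fix a small $\eps>0$ and replace by $0$ every $X_i$ with $|X_i-x|\le\eps x$. With probability tending to one, $O(\eps j_N)$ roots are moved. Differentiation preserves interlacing, so each move changes the number of roots of $p_{\ell,N}$ beyond $x$ by at most one.

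For the modified sample and $|z-x|\le\eps x/2$, the sum $\frac1N\sum_iX_i/(z-X_i)$ has mean $O(x^{-\alpha})$ and variance $O(x^{-\alpha}/N)=o(x^{-2\alpha})$. Since $Tx^{-\alpha}\to0$, the modified sample satisfies $\widehat G(z)\sim1/z$ and $\widehat H(z)=z+o_\P(x)$, uniformly on $|z-x|\le\eps x/4$. With probability tending to one there is thus a real $z$ in this disc with $\widehat H(z)=x$, $\widehat H'(z)>0$ and $\widehat G(z)>0$. By Lemma \ref{lem:separation} and the law of large numbers, the count is $(1+O(\eps)+o_\P(1))j_N$. It remains to let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:appell}]
Fix $\ell$ and let $x=a_\ell N^{1/\alpha}$. As $N\to\infty$ we have $N\mu([x,\infty))\to j_\ell$. By Proposition \ref{prop:ACF}, the process $\{N\rho(x)(\lambda-x):p_{\ell,N}(\lambda)=0\}$ converges to the process in the statement. Choose $N=N(\ell)$ growing so fast that the errors in both limits tend to zero and $\ell/N\to0$. The result then follows from Theorem \ref{thm:stable}, applied along this sequence.
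\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
As $T\to\infty$, the first identity in \eqref{eq:omegaK} forces $|\omega|\to\infty$. Write $\omega=b_N\sqrt T$. By Lemma \ref{lem:K},
\[
u=b_N+\frac{1+o(1)}{b_N},\qquad H'(\omega)=1-\frac{1+o(1)}{b_N^2}.
\]
Since $|H'(\omega)-1|\le1$, the sequence $b_N$ converges to the solution $b$ of $b+1/b=u$ with $|b|\ge1$ and $\im b\ge0$. For $u\ne\pm2$ we have $b^2\ne1$, so $x_N$ is regular.

If $|u|<2$, then $\sin\phi\to\im b>0$, so $\tau_N\to\infty$. On $[-1,1]$ the density $\rho$ is bounded below, and $a\mapsto\arg(\omega-a)$ has derivative of order $T^{-1/2}$. The quantity in \eqref{eq:nonarith} is therefore at least of order $N/T=\ell$. Theorem \ref{thm:main}(1) applies.

If $u>2$, then \eqref{eq:tail} holds with $E\sim b\sqrt T$ and $\chi=1-b^{-2}$. This gives $\tau_N\to\tau$. Also $NE\rho(E)\asymp NT^{-\alpha/2}\to\infty$ by the assumption on $\ell$, so $x_N$ is flat. If $\tau=\infty$, then \eqref{eq:nonarith} follows from \eqref{eq:tail} and Remark \ref{rem:main}. Theorem \ref{thm:main} applies again.
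\end{proof}

\begin{proof}[Verification of Example \ref{ex}(2)]
The case $\alpha>2$ of Lemma \ref{lem:K} uses only upper bounds on the tails of $\rho$ and its derivatives, so it holds for the Gaussian law. With $T=2$ we get $E=x-(1+o(1))/x$, and hence $\rho(E)\sim e\rho(x)$. Then \eqref{eq:tail} holds with $\chi=1$, and $\tau_N\sim Nx^2e^{2-x^2}/(2\pi)\to e^{2-a}/(2\pi)$. Since $E\delta=E/(N\rho(E))\to0$, the sequence is flat.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Pi}]
Translating the window $[-R,R]$ in the definition of $\zeta$ by a fixed amount affects $o(R)$ factors, each equal to $1+O(1/R)$. So translating $\Pi_0$ translates $\zeta$, up to a constant factor, and $\Pi_\tau$ is stationary. Its points are real because $P_\tau\zeta$ is a Laguerre--P\'olya function.

Continuity on $[0,\infty)$ follows from Hurwitz's theorem. Let $\tau^{(n)}\to\infty$ be finite. By Theorem \ref{thm:stable} for Cauchy roots and $N=2\ell$, we can choose increasing $N_n$ and locations $x_{N_n}$ such that the left side of \eqref{eq:taustable} is within $1$ of $\tau^{(n)}$ and the law of $\xi_{N_n}$ is within $1/n$ of that of $\Pi_{\tau^{(n)}}$. The same theorem gives $\xi_{N_n}\Rightarrow\Pi_\infty$. This proves continuity at $\infty$.

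To separate the laws, we recover $\tau$ from a single sample. Given a real configuration with $\sum(1+a^2)^{-1}<\infty$, let $u$ be a Laguerre--P\'olya function without Gaussian factor having these zeros. Define the \emph{age} of the configuration as the supremum of the $t\ge0$ for which $P_{-t}u$ is a Laguerre--P\'olya function. These $t$ form an interval. The age does not depend on the choice of $u$, which is unique up to a factor $Ce^{as}$. A lattice has infinite age.

We show that $\Pi_0$ has age $0$, using the idea of Lehmer pairs from \cite{CSV}. By ergodicity, $\Pi_0$ almost surely contains pairs $m_n\pm\eps_n$ with $\eps_n\to0$ such that the sum of $(a-m_n)^{-2}$ over the remaining points stays bounded. Then
\[
\zeta(m_n+\eps_ns)=C_ne^{c_ns}(s^2-1)u_n(s),\qquad u_n\to1,\qquad|u_n(s)|\le e^{o(1)|s|^2},
\]
with $c_n$ real. Hence $P_{-2}[(s^2-1)u_n]\to s^2+1$ locally uniformly. By Hurwitz's theorem, $P_{-2\eps_n^2}\zeta$ has non-real zeros for large $n$, so $\Pi_0$ has age $0$. By the group property, $\Pi_\tau$ has age $\tau$ almost surely. The laws are therefore mutually singular.
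\end{proof}

\end{document}
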